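# EXACT SUMS OVER PAIRS ON A REAL RAM: A DICHOTOMY FOR ANALYTIC KERNELS AND A LOWER BOUND FOR THE MEDOID

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sums over the pairs of a sample can be evaluated exactly in $O(N^{2-\delta})$ steps, for some $\delta>0$, by a real RAM whose instructions may be arbitrary smooth functions of boundedly many arguments. For an analytic kernel, the weighted sum can be found this quickly on almost every input if and only if the kernel is a quotient of two kernels of finite rank. Otherwise almost every input costs $\Omega(N^2/\log N)$ steps. For an analytic function $h$ of squared distance, in any fixed dimension above one, the unweighted sum is fast if and only if $h'$ is rational. We also obtain worst-case bounds for problems with discrete answers. Finding the medoid of $N$ points in the plane requires $\Omega(N^2)$ steps with arithmetic, square roots and comparisons, which is optimal, and $\Omega(N^2/\log N)$ steps with arbitrary analytic instructions.

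## 1. Introduction

Many statistics are defined by a sum over all pairs of observations. Sometimes the sum collapses, as it does for the variance. At other times nobody knows how to avoid visiting every pair. [Shamos (76a)] set computational statistics the task of explaining such differences. That paper also drew attention to the scarcity of lower bounds for problems with $O(N)$ inputs, one output, and many intermediate quantities.

One such bound was available. The mean interpoint distance in the plane requires $N(N-1)/2$ square roots [Shamos (76b)]; see also [Pippenger (81)]. The proof counts the sheets of a Riemann surface and is tied to the instruction set. It does not say whether some special function could do the work of many square roots, or what happens for other kernels. Nor does it apply to the medoid, the sample point whose total distance to the others is least, since there the answer is only an index.

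Later work has supplied fast exact methods for rational kernels [Gerasoulis (88), Ajwani (07), Moroz (16)] and for certain distance matrices [Indyk (22)]. There are conditional lower bounds for approximate kernel sums in growing dimension [Alman (20)]. The medoid can be found in subquadratic expected time under assumptions on the distribution [Newling (17)]. We know of no earlier worst-case lower bound for it in the plane beyond the $N\log N$ range of the method of [Ben-Or (83)].

We will classify the analytic kernels (Theorem 4.1) and the analytic functions of distance (Theorem 5.2), and then turn to tests and to the medoid (Theorems 6.4 and 7.1). The lower bounds are unconditional. They concern exact answers, and place no limit on approximation schemes such as the fast multipole method [Greengard (87)].

Our machines hold real numbers in their registers, may use any real constants, and branch on signs. A program may depend on $N$. We distinguish three instruction sets.

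a. A *radical machine* has $+,-,\times,\div$ and square root.

b. A *smooth machine* has the floor function and any countable stock of primitives. Each primitive is a $C^2$ function on an open set and has at most $c$ arguments, where $c$ is fixed.

c. An *analytic machine* is a smooth machine whose primitives are real-analytic.

The *trace* of a run is the list of instructions executed, together with the outcomes of its branches and floors. Replacing each floor by its outcome makes the trace a straight-line program. A program has countably many traces, and on a radical machine only finitely many of a given length. The dimension $d$ of the data is fixed throughout.

## 2. Sums That Collapse

Let $X$ and $Y$ be connected open subsets of $\mathbb R^d$. A kernel on $X\times Y$ has *finite rank* if it is a finite sum $\sum_a f_a(x)g_a(y)$ with analytic factors. Sums of such a kernel over all pairs take linear time. We call an analytic kernel $K$ *fractional* if $QK=P$, where $P$ and $Q$ have finite rank and $Q$ is not identically zero. Examples are $1/(1+|x-y|^2)$ and, on the line, $\tanh(x-y)$.

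The following theorem uses the familiar device of adding fractions symbolically and evaluating the result at many points, as in [Ajwani (07)] and [Moroz (16)].

**Theorem 2.1** *Let $P$ and $Q$ be linear combinations of $f_1(x),\dots,f_r(x)$ with coefficients depending on $y$. Suppose that these functions and coefficients are given at $x_1,\dots,x_N$ and $y_1,\dots,y_N$, and that no $Q(x_i,y_j)$ is zero. Then all the quantities*

$$\sum_j w_j\frac{P(x_i,y_j)}{Q(x_i,y_j)}\qquad\text{and}\qquad\prod_j Q(x_i,y_j),\qquad i=1,\dots,N,$$

*can be found in $O(N^{2-1/(8r)})$ arithmetic operations, real or complex.*

Proof: Divide the indices $j$ into $G=\lceil N/m\rceil$ groups of size at most $m=\lceil N^{1/(7r)}\rceil$. Regard $f_1,\dots,f_r$ as indeterminates and add the fractions in each group, taking the product of the $Q$'s as denominator. Numerator and denominator have degree at most $m$, so each has $L\le(m+1)^r=O(N^{1/7})$ coefficients. Forming all of them, and evaluating all $L$ monomials at every $x_i$, takes $O(NL)$ operations.

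Evaluating the $2G$ polynomials at the $N$ points is now the multiplication of an $N\times L$ matrix by an $L\times2G$ matrix. By [Coppersmith (82)], an $n\times n^{0.17}$ matrix can be multiplied by an $n^{0.17}\times n$ matrix in $O(n^{2+\eta})$ operations, for every $\eta>0$. Since $L\le(2G)^{0.17}$ for large $N$, our product costs $O(mG^{2+\eta})=O(N^{2+\eta}/m)$. Combining the groups takes $O(NG)$ more. □

We will see that this is the only way in which a weighted sum can become substantially cheaper.

## 3. Tools for Lower Bounds

An arbitrary smooth primitive contains infinitely much information. At any one input, however, only a few of its Taylor coefficients affect the first derivatives of the output. The idea of counting such coefficients goes back to Hilbert's remarks on his thirteenth problem [Hilbert (02)].

**Theorem 3.1** *Fix $k$, and consider a straight-line program of $T$ instructions with $C^k$ primitives. Let $\lambda(x)$ list the $O(T)$ partial derivatives of orders $1,\dots,k$ of the primitives, taken at the arguments they receive on input $x$. Each partial derivative of order $1,\dots,k$ of an output is a fixed polynomial in $\lambda(x)$, of degree at most $kT$.*

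Proof: We claim that a derivative of order $j$ of the $t$-th computed value has degree at most $jt$. By the chain rule it is a sum of terms, each consisting of one entry of $\lambda$ times derivatives of earlier values whose orders add up to $j$. By induction its degree is at most $1+j(t-1)\le jt$. □

Call a subset of $\mathbb R^M$ *$(p,\Delta)$-rational* if it lies in the closure of the image of a map $(R_1/R_0,\dots,R_M/R_0)$, where the $R_i$ are polynomials of degree at most $\Delta$ in $p$ parameters. A *relation* on a set is a nonzero polynomial that vanishes there. It is *multilinear* if its degree in each variable is at most one. The next argument is that of [Shoup (97)]. It was applied to matrices of square roots in [Lokam (06)].

**Theorem 3.2** *A $(p,\Delta)$-rational subset of $\mathbb R^M$ has a relation if $p<M$, and a multilinear relation if $(M\Delta+1)^p<2^M$.*

Proof: More than $p$ rational functions of $p$ variables are algebraically dependent. For the second assertion, consider the $2^M$ polynomials $R_0^{M-|I|}\prod_{i\in I}R_i$, where $I\subseteq\{1,\dots,M\}$. They lie in a space of dimension at most $(M\Delta+1)^p$, so they are linearly dependent. Divide the dependence by $R_0^M$. Both kinds of relation pass to the closure. □

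**Theorem 3.3** *Let $F$ be an analytic function, possibly vector-valued, on a connected open subset of $\mathbb R^m$. Let each of $f_1,\dots,f_M$ be a polynomial of bounded degree in the inputs and in the derivatives of $F$ of orders $1,\dots,k$. Fix a program with $C^k$ primitives. For almost every input, a run of length $T$ that outputs $F$ satisfies*

1. *$T+m=\Omega(M/\log M)$, if the $f_i$ obey no multilinear relation;*
2. *$T+m=\Omega(M)$, if they obey no relation at all.*

Proof: There are countably many traces, so it suffices to consider one whose straight-line program agrees with $F$ on a set $A$ of positive measure. We may assume that $1\le T\le M$.

The gradient of a $C^1$ function vanishes at almost all of its zeros, because the remaining zeros form a hypersurface. Applying this $k$ times, we find that the program and $F$ have the same derivatives through order $k$ almost everywhere on $A$. By Theorem 3.1, the values of $(f_1,\dots,f_M)$ at these points form an $(O(T+m),O(T))$-rational set. A relation on this set holds identically, since an analytic function that vanishes on a set of positive measure is zero. Now apply Theorem 3.2. □

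The conclusion holds for almost every input, so it also bounds the expected time under any distribution with a density. Tossing coins does not help, since the number of traces remains countable.

Two further facts will be needed. First, suppose that analytic functions $f_1,\dots,f_M$ on a connected domain obey a relation. Then one of them, say $f_e$, satisfies

$$\sum_{l=0}^{s}A_l\,f_e^{\,l}=0,\qquad s\ge1,\quad A_s\not\equiv0, \tag{3.1}$$

where the $A_l$ are polynomials in the other functions. If there is a multilinear relation, we may take $s=1$. To see this, choose a relation of the required kind involving as few variables as possible, and expand it in one of them. Its leading coefficient involves fewer variables and so is not a relation.

Second, call elements $q_1,\dots,q_M$ of a field of characteristic zero *independent radicands* if no nonempty subset has a square as its product. By Kummer theory their square roots generate an extension of degree $2^M$. The $2^M$ products of the roots form a basis, and every change of their signs is an automorphism.

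## 4. Weighted Sums

Given points $x_i\in X$, $y_j\in Y$ and real weights $u_i,w_j$, we wish to compute

$$F=\sum_{i=1}^N\sum_{j=1}^N u_i\,w_j\,K(x_i,y_j). \tag{4.1}$$

A lower bound for (4.1) also applies to multiplying the kernel matrix by a vector, as one does in kernel smoothing.

**Theorem 4.1** *Let $K$ be analytic on $X\times Y$.*

1. *If $K$ is fractional, then for some $\delta>0$ an analytic machine computes (4.1) in $O(N^{2-\delta})$ steps on almost every input.*
2. *If $K$ is not fractional, every smooth machine needs $\Omega(N^2/\log N)$ steps on almost every input.*
3. *If $K$ satisfies no nontrivial polynomial equation whose coefficients are kernels of finite rank, the bound is $\Omega(N^2)$.*

Proof: For the first part, take the factors of $P$ and $Q$ as primitives and use Theorem 2.1. Almost every input has all $Q(x_i,y_j)\ne0$.

For the rest, observe that $\partial^2F/\partial u_i\partial w_j=K(x_i,y_j)$. By Theorem 3.3 it is enough to examine relations among these $N^2$ functions. If there is one, we obtain (3.1), and after renumbering $f_e=K(x_1,y_1)$. Fix $x_2,\dots,x_N$ and $y_2,\dots,y_N$ so that $A_s$ is not identically zero in $(x_1,y_1)$. Every entry other than $f_e$ now depends on $x_1$ alone, on $y_1$ alone, or on neither. Hence each $A_l$ has finite rank, and $K$ satisfies an equation of the kind excluded in the third part. If the relation was multilinear, then $s=1$ and $K$ is fractional. □

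The device of fixing the other points is borrowed from the theory of separately rational functions [Bochner (48)].

As an example, take the Gaussian kernel on the line. Distinct monomials in the functions $e^{-(x_i-y_j)^2}$ are exponentials of distinct quadratic forms, and so are linearly independent. By Theorem 3.3, exact Gaussian smoothing takes $\Omega(N^2)$ steps even in one dimension.

## 5. Functions of Interpoint Distance

We now remove the weights and study

$$H=\sum_{i<j}h\bigl(|x_i-x_j|^2\bigr), \tag{5.1}$$

where $h$ is analytic on $(0,\infty)$ and the $N$ points are distinct. On the line, functions as varied as $\cos(x-y)$ and $\tanh^2(x-y)$ are fractional. A second dimension eliminates all such examples.

**Theorem 5.1** *Let $d\ge2$ and let $\kappa$ be analytic on $(0,\infty)$. If for some $n$ the $n^2$ functions $\kappa(|x_i-y_j|^2)$ obey a relation, then $\kappa$ is algebraic. If they obey a multilinear relation, then $\kappa$ is rational.*

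Proof: The configurations with all $x_i\ne y_j$ form a connected set, so the relation holds on all of it and we may confine the points to a plane. Extend $\kappa$ holomorphically to a disk $|t-1|<2\rho$. The relation persists for complex points $x_i$ near $(0,0)$ and $y_j$ near $(1,0)$.

Give a point $(v_1,v_2)$ the coordinates $v_1\pm\sqrt{-1}\,v_2$, so that squared distance is the product of the two coordinate differences. In these coordinates take $x_i=(\xi_i,0)$ and $y_j=(\eta_j,\eta_j')$. The squared distances are

$$b_j+a_j\xi_i,\qquad\text{where } a_j=-\eta_j',\quad b_j=\eta_j\eta_j'.$$

Thus the functions $\kappa(b_j+a_j\xi_i)$ obey the relation near $\xi_i=0$, $a_j=-1$, $b_j=1$. They therefore obey it on the connected open set

$$\mathcal D=\{\,|b_j-1|<\rho\ \text{ and }\ |a_j\xi_i|<\rho\ \text{ for all } i,j\,\}.$$

Apply (3.1) on $\mathcal D$, numbering so that $f_e$ is the $(1,1)$ entry. Fix a point of $\mathcal D$ at which $A_s\ne0$ and $a_1\xi_1\ne0$.

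For $|z|\le1$ and $|\varepsilon|\le1$, replace $a_1$ by $za_1$, and replace $\xi_i$ by $\varepsilon\xi_i$ for every $i>1$. The point stays in $\mathcal D$. The $(1,1)$ entry becomes $\varphi(z)=\kappa(b_1+za_1\xi_1)$. Every other entry is a constant, a function of $\varepsilon$, or a function of $\varepsilon z$. Hence

$$\sum_{l=0}^{s}B_l(\varepsilon,\varepsilon z)\,\varphi(z)^l=0, \tag{5.2}$$

where the $B_l$ are holomorphic near the closed unit bidisk and $B_s(1,1)\ne0$.

Expand (5.2) in powers of $\varepsilon$. The coefficient of $\varepsilon^\nu$ in $B_l(\varepsilon,\varepsilon z)$ is a polynomial in $z$, and for some $\nu$ the polynomial belonging to $l=s$ is nonzero. So $\varphi$ satisfies an equation of degree $s$ with polynomial coefficients. The same is true of $\kappa$, first on the disk and then on $(0,\infty)$ by continuation. When $s=1$, it is rational. □

**Theorem 5.2** *Let $d\ge2$ and let $h$ be analytic on $(0,\infty)$.*

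1. *If $h'$ is rational, then for some $\delta>0$ an analytic machine computes (5.1) in $O(N^{2-\delta})$ steps for every sample of distinct points.*
2. *If $h'$ is not rational, every smooth machine needs $\Omega(N^2/\log N)$ steps on almost every sample.*
3. *If $h'$ is not algebraic, the bound is $\Omega(N^2)$.*

Proof: We begin with the lower bounds. Let $n=\lfloor N/2\rfloor$ and write $y_j=x_{n+j}$. For $i,j\le n$, put $v=x_i-y_j$ and $t=|v|^2$. The block of second derivatives of $H$ with respect to $x_i$ and $y_j$ is

$$M_{ij}=-2h'(t)I-4h''(t)\,vv^{\mathsf T}.$$

It follows that

$$v^{\mathsf T}M_{ij}\,v-t\operatorname{trace}M_{ij}=2(d-1)\,t\,h'(t). \tag{5.3}$$

Apply Theorems 3.3 and 5.1 with $\kappa(t)=th'(t)$.

For the upper bound it suffices to sum over the pairs that join the two halves of the sample, since each half can be treated recursively. Let $t_{ij}$ be their squared distances. By partial fractions, $h$ is a rational function plus a linear combination of terms $\log(t-\sigma)$, with $\sigma$ complex and not in $(0,\infty)$. Squared distance has finite rank, so Theorem 2.1 handles the rational part.

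The same theorem gives $\prod(t_{ij}-\sigma)$, which determines $\Lambda(\sigma)=\sum\log(t_{ij}-\sigma)$ up to a multiple of $2\pi\sqrt{-1}$. For real $\sigma$ there is no ambiguity. Otherwise we need only approximate $\Lambda(\sigma)$ to within 1, which we do by integrating $\Lambda'$ along the segment from $-1$ to $\sigma$. This segment stays away from $[0,\infty)$, so $\Lambda'$ is holomorphic and of size $O(N^2)$ in a fixed neighborhood of it. Cut the segment into a fixed number of sufficiently short pieces. Polynomial interpolation at $\ell$ points of a piece has error $O(N^22^{-\ell})$, so $O(\log N)$ values of $\Lambda'$ suffice. Each is a sum of the kind covered by Theorem 2.1. □

Table 5.1 collects some consequences.

| Quantity | Upper Bound | Lower Bound |
|---|---|---|
| Mean of an even power of distance, positive or negative | $O(N^{2-\delta})$ | |
| Geometric mean of the distances | $O(N^{2-\delta})$ | |
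| Mean distance; two-sample energy statistic | $O(N^2)$ | $\Omega(N^2/\log N)$ |
| Mean of a Gaussian or Laplace kernel | $O(N^2)$ | $\Omega(N^2)$ |
| Newtonian forces, $d$ even | $O(N^{2-\delta})$ | |
| Newtonian forces, $d$ odd | $O(N^2)$ | $\Omega(N^2/\log N)$ |

Table 5.1. Exact evaluation on a smooth machine, for fixed $d\ge2$.

The energy statistic of two samples of equal size differs from a multiple of $\sum|x_i-y_j|$ by terms that involve only one sample. These do not affect $M_{ij}$. The Newtonian forces are the vectors $\sum_{j\ne i}(x_j-x_i)/|x_j-x_i|^d$. For even $d$, Theorem 2.1 and the same recursion apply. For odd $d$, the forces form the gradient of (5.1) with $h'=-t^{-d/2}/2$, and Theorem 3.3 applies to their first derivatives.

The method is not confined to pairs.

**Theorem 5.3** *Let $d\ge k\ge2$. With $C^k$ primitives, computing the mean volume of the simplices spanned by $k$ sample points takes $\Omega(N^k/\log N)$ steps on almost every sample.*

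Proof: The volume is a constant times $\sqrt G$, where $G$ is a Gram determinant. As a function of the last vertex, $G$ is proportional to the squared distance from the flat spanned by the others. This flat has codimension at least two, so the quadratic has no real linear factor. Hence $G$ has a simple irreducible real factor $G_0$ of degree two in the last vertex. The flat moves with each of the other vertices, so $G_0$ involves all $k$ of them.

Differentiate $\sqrt G$ once for each vertex, using a coordinate on which $G_0$ depends. The result is $R\sqrt G$, where the rational function $R$ has a pole of order $k$ along $G_0$ and is therefore nonzero.

Divide the sample into $k$ nearly equal blocks. Each choice of one vertex per block gives such an expression as a derivative of the total volume. The radicands are independent, because each has an irreducible factor that divides no other. These $\Omega(N^k)$ derivatives thus obey no multilinear relation, and Theorem 3.3 applies. □

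## 6. Tests and Corners

A statistician may want only a decision. The output is then locally constant at most inputs and has no useful derivatives. We will recover the information from the boundary between the answers.

Consider a problem whose inputs range over an open ball $D\subset\mathbb R^m$. A *wedge* is a set $\{E_1\ge0,\dots,E_k\ge0\}$, where $k\ge1$ and the $E_l$ are analytic on $D$ with independent gradients. Its *edge* is the manifold $V$ on which they all vanish. The problem has a *corner along $V$* if $V$ is nonempty and, for each answer, the inputs on which that answer is correct lie in some wedge with edge $V$.

**Theorem 6.1** *Let $p$ lie on the edge $V$ of a wedge, and let $B$ be a sufficiently small closed ball about $p$. There are an open ball $O$ and an analytic submersion $\psi:O\to V\cap\operatorname{int}B$ such that $\psi(z)$ is the unique point of the wedge in $B$ nearest to $z$. Moreover*

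$$z=\psi(z)-\sum_l\mu_l(z)\,\nabla E_l(\psi(z)), \tag{6.1}$$

*where the $\mu_l$ are positive and $(\psi,\mu)$ are analytic coordinates on $O$.*

Proof: The map $(v,\mu)\mapsto z=v-\sum\mu_l\nabla E_l(v)$, defined for $v\in V$, is a local analytic diffeomorphism at $(p,0)$. By Taylor's theorem there is a constant $C$ such that $E_l(x)\le\nabla E_l(v)\cdot(x-v)+C|x-v|^2$ for $x\in B$ and $v\in V\cap B$. If $x$ is in the wedge and the $\mu_l$ are positive, then

$$|x-z|^2-|v-z|^2=|x-v|^2+2\sum_l\mu_l\nabla E_l(v)\cdot(x-v)\ge\Bigl(1-2C\sum_l\mu_l\Bigr)|x-v|^2 .$$

Choose $O$ so that $v$ is near $p$ and the $\mu_l$ are positive and small. □

A fast program lets us approximate $\psi$ by minimizing a function that is cheap to compute. We use this first to bound the algebraic degree of the edge. Degree bounds originate with [Strassen (73)]; for their use in real decision problems see [Lickteig (96)].

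The degree of a complex affine variety is the sum of the degrees of its components. We need three facts from [Heintz (83)]:

- The degree of an intersection is at most the product of the degrees.
- Passing to the closure of a linear image does not increase degree.
- If some coordinates form a transcendence basis on an irreducible variety, the degree of its function field over the field they generate is at most the degree of the variety.

**Theorem 6.2** *Suppose that a problem has a corner along $V$, and that a radical machine solves it within $T$ steps on a dense subset of $D$. Then some nonempty connected open piece of $V$ has a Zariski closure of degree $2^{O(T+m)}$.*

Proof: Classify the inputs on which the program halts within $T$ steps by their trace and by the signs of all values in it. There are finitely many classes, all semialgebraic. Call the connected components of their interiors *cells*. There are finitely many cells and their union is dense. Hence the closure of some cell $C$ contains a neighborhood in $V$ of a point $p$. The program gives one answer on $C$ and is correct on a dense subset, so $C$ lies in a wedge. Take $B$, $O$ and $\psi$ from Theorem 6.1, with $V\cap B\subset\overline C$.

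Replace the values that vanish on $C$ by the constant zero, and put

$$g=\sum_v\,(v^2+v^{-2}),$$

the sum being over the remaining values. We claim that $g$ tends to infinity at every boundary point of $C$ in $D$. Suppose it stays bounded along a sequence in $C$ that converges to $x\in D$. Following the trace, we find that every remaining value is analytic and nonzero on a small ball about $x$. The discarded values vanish on an open subset of that ball, and hence on all of it. So the ball lies in $C$, which proves the claim.

For $z\in O$ and $\varepsilon>0$, the function $\frac12|x-z|^2+\varepsilon g(x)$ therefore attains a minimum on $C\cap B$. As $\varepsilon\to0$ the minimizers tend to $\psi(z)$, the unique nearest point of $\overline C\cap B$. For small $\varepsilon$ they are interior points, and so

$$z=x+\varepsilon\nabla g(x). \tag{6.2}$$

By reverse differentiation [Baur (83)], the right side of (6.2) can be computed from $(x,\varepsilon)$ in $L=O(T+m)$ operations. Give each result a variable, so that each operation becomes an equation of degree at most two. Over $C\times(0,\infty)$, the Jacobian of these equations in the new variables is triangular and nonsingular. Thus the Zariski closure of the graph of the computation is a component of their solution set, of dimension $m+1$ and degree at most $2^L$.

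Project this component onto the coordinates $(z,x,\varepsilon)$ and let $\Gamma$ be the closure of the image. It is irreducible, has dimension $m+1$, and does not lie in the hyperplane $\varepsilon=0$. Its section by that hyperplane therefore has dimension at most $m$ and degree at most $2^L$. The section contains the connected analytic $m$-manifold $\{(z,\psi(z),0):z\in O\}$, whose Zariski closure must be one of its components. Projecting onto $x$ shows that the closure of $\psi(O)$ has degree at most $2^L$. □

With arbitrary analytic primitives there is no degree to count, and we use the Jacobian matrix $\psi'$ instead.

**Theorem 6.3** *Suppose that a problem has a corner along $V$, and that an analytic machine solves it within $T$ steps on all of $D$. Then $O$ and $\psi$ can be chosen as in Theorem 6.1 so that the matrices $\psi'(z)$, $z\in O$, form an $(O(T),O(mT))$-rational set.*

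Proof: By Baire's theorem, some trace is followed on a dense subset of an open piece of $V$. Let $p$ be one of these inputs. Let $g$ be the sum of the squares of the quantities that the trace finds to be zero. Among them we include $v-a$ whenever the argument $v$ of a floor is found to equal an integer $a$.

On a small closed ball $B$ about $p$, the function $g$ is analytic and all strict inequalities in the trace persist. By continuity $g$ vanishes on $V\cap B$. Every zero of $g$ in $B$ follows the same trace, and so lies in the wedge belonging to its answer. Apply Theorem 6.1 to this wedge.

Let $\chi(z,\varepsilon)$ be the lexicographically least minimizer of $\frac12|x-z|^2+g(x)/\varepsilon$ on $B$. By compactness, $\chi(z,\varepsilon)\to\psi(z)$ as $\varepsilon\to0$. The function $\chi$ is globally subanalytic. Such functions admit $C^1$ cell decompositions, and in one variable they are piecewise monotone [van den Dries (96)]. After shrinking $O$, we may therefore assume that $\chi$ is $C^1$ on $O\times(0,\varepsilon_0)$. Moreover, each entry of $\partial_z\chi(z,\varepsilon)$ has a limit, possibly infinite, as $\varepsilon\to0$.

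These limits equal $\psi'(z)$ for a dense set of $z$. Otherwise Baire's theorem would give a ball on which one entry of $\partial_z\chi-\psi'$ has constant sign and is bounded away from zero for all small $\varepsilon$. Integrating along a coordinate segment would contradict $\chi\to\psi$.

For small $\varepsilon$ the minimizer is interior, so $z=\chi+\nabla g(\chi)/\varepsilon$. Differentiation gives

$$\partial_z\chi=\bigl(I+\nabla^2g(\chi)/\varepsilon\bigr)^{-1}.$$

By Theorem 3.1 and Cramer's rule, this is a fixed rational function of degree $O(mT)$ in $1/\varepsilon$ and $O(T)$ other parameters. The closure of its image contains $\psi'(z)$ for a dense set of $z$, and hence for all $z\in O$. □

Suppose we apply to a rational set a further rational map, whose denominator is nonzero at the points concerned. The result is again a rational set. Any new parameters are added to the old ones, and the degrees multiply.

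**Theorem 6.4** *Let $d\ge2$, let $h$ be analytic on $(0,\infty)$, and suppose that $h'$ is not rational. An analytic machine that decides whether $H\ge\tau$, given the sample and $\tau$, needs $\Omega(N^2/\log N)$ steps in the worst case. If $h'$ is not algebraic, it needs $\Omega(N^2)$.*

Proof: The problem has a corner along the zero set of $E=H-\tau$. Take $\psi$ from Theorem 6.3 and write $\nu=\nabla E(\psi(z))$. The matrix $\psi'$ has image $\nu^\perp$, and its kernel is spanned by $\nu$. Hence $A=\psi'+\nu\nu^{\mathsf T}$ is invertible. Differentiating (6.1), we obtain

$$(I-\mu\nabla^2E)\,A=I+\nu\,(\nabla\mu)^{\mathsf T}+b\,\nu^{\mathsf T},\qquad b=(I-\mu\nabla^2E)\,\nu .$$

Thus $\nabla^2E$ is a rational function of $\psi'$ and of the $O(N)$ numbers in $\mu$, $\nu$, $\nabla\mu$ and $b$. We may assume that $T\le N^2$. On an open set of samples, the quantities (5.3) then form an $(O(T+N),N^{O(1)})$-rational set. Theorems 3.2 and 5.1 give the result. □

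## 7. The Medoid

On the line the medoid is a median and can be found in linear time. In the plane, the obvious method computes every distance. A comparison between two candidates involves only $O(N)$ square roots, so no single comparison explains this cost. We will construct a corner at which a quarter of the sample is tied.

**Theorem 7.1** *Let $N$ be a multiple of four. Finding a medoid of $N$ points in the plane requires $\Omega(N^2)$ steps in the worst case on a radical machine, even if the medoid is promised to be unique. On an analytic machine, which must accept every sample but may break ties as it pleases, it requires $\Omega(N^2/\log N)$ steps.*

Proof: Let $N=4n$, with $n\ge3$.

a. *The configuration.* Place $n$ candidates on the unit circle, at angles $\theta_i=\pi/(2n)+2\pi i/n$ for $0\le i<n$. Place three further regular $n$-gons with their vertices on the rays of angle $2\pi j/n$. Give them distinct radii in $[R,R+1]$, close to a number $R>8$ that will be chosen below.

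The total distance from a point $a$ to a regular $n$-gon centered at the origin is at least $n|a|$. So an outer point has total distance at least $4nR$. A candidate has total distance at most $2n+3n(R+2)$, which is smaller. Near this configuration, then, only candidates can be medoids. By symmetry their totals $S_0,\dots,S_{n-1}$ are equal.

Let the candidates slide on the circle, with coordinates $s_i=\tan(\theta_i/4)$, and let the outer points slide on their rays. Write $y\in\mathbb R^{2n}$ for the radii in two of the outer polygons and $r\in\mathbb R^n$ for those in the third. The sample can be computed from $(s,y,r)$ in $O(n)$ arithmetic operations. Near the initial configuration, distances between candidates are rational functions of $s$. Write the Jacobian of $(S_0,\dots,S_{n-1})$ as $[\,J_s\ J_y\ J_r\,]$.

b. *The corner.* We claim that $R$ can be chosen so that $J_s$ and $J_r$ are invertible. Put $q_l(R)=R^2+1-2R\cos\theta_l$, using the initial angles. The $2n$ complex roots of these polynomials are distinct, so they are independent radicands over $\mathbb C(R)$.

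Suppose for the moment that all three radii equal $R$. The matrix $J_r$ is circulant, with eigenvalues

$$\sum_l\omega^l\,\frac{R-\cos\theta_l}{\sqrt{q_l(R)}},\qquad\omega^n=1 .$$

The distance between two candidates depends only on the difference of their angles, so the off-diagonal part of the Jacobian with respect to the angles is skew-symmetric. On the diagonal, the contributions of the other candidates cancel by symmetry, leaving

$$\gamma=3\sum_l\frac{R\sin\theta_l}{\sqrt{q_l(R)}} .$$

By independence, none of these functions of $R$ is identically zero. Choose $R$ where all are nonzero. Then $J_r$ is invertible. So is $J_s$, since $\gamma I$ plus a real skew-symmetric matrix is invertible. Both remain so when the three radii are separated slightly.

On a small ball $D$ the problem therefore has a corner along

$$V=\{S_0=S_1=\dots=S_{n-1}\}.$$

The wedge for answer $i$ is defined by the functions $S_l-S_i$, $l\ne i$. The edge is semialgebraic and has dimension $3n+1$. Since $J_r$ is invertible, $(s,y)$ ranges over an open set on every open piece of $V$. Samples with a unique medoid are dense in $D$.

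Let $q_{ij}$ be the squared distance from candidate $i$ to the point of radius $y_j$, whose ray has angle $\beta_j$. As a polynomial in $y_j$ over $\mathbb C(s)$, it has the roots $\exp(\pm\sqrt{-1}(\theta_i-\beta_j))$. These are distinct for different $i$. Hence the $2n^2$ functions $q_{ij}$ are independent radicands over $\mathbb C(s,y)$.

c. *Radical machines.* Let $Z$ be the Zariski closure of the piece of $V$ given by Theorem 6.2. It is irreducible of dimension $3n+1$. The coordinates $s$, $y$ and some one $r_l$ form a transcendence basis, generating a field $\mathbb K$. Adjoin to the function field of $Z$ the $n^2$ distances from the candidates to the third outer polygon. We obtain a field $\mathbb L$ of functions on our piece of $V$, with

$$[\mathbb L:\mathbb K]\le2^{n^2}\deg Z .$$

The equations $S_i=S_0$ show that $\mathbb L$ contains each of the sums

$$\sum_j\bigl(\sqrt{q_{ij}}-\sqrt{q_{0j}}\bigr),\qquad i=1,\dots,n-1 .$$

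No nontrivial change of signs of the square roots fixes all these sums. By Galois theory they generate the whole extension $\mathbb K(\sqrt{q_{ij}})$, which has degree $2^{2n^2}$. Therefore $\deg Z\ge2^{n^2}$, and Theorem 6.2 gives $T=\Omega(n^2)$.

d. *Analytic machines.* We may assume that $T\le n^2$. Take $\psi$ from Theorem 6.3. The columns of $\psi'$ span the tangent space of $V$. Since $J_s$ is invertible, that space projects onto the whole $(y,r)$ space. After shrinking $O$, we can thus select $3n$ columns whose $(y,r)$ rows form an invertible matrix $B$. Let $A$ consist of their $s$ rows.

Along a tangent vector all the $S_i$ change at the same rate. Hence, for some vector $b$,

$$[\,J_y\ J_r\,]=\mathbf 1\,b^{\mathsf T}-J_sAB^{-1}.$$

The off-diagonal entries of $J_s$ are fixed rational functions of $s$. Taking $s$, $b$ and the diagonal of $J_s$ as further parameters, we find that the matrices $J_y$ on $\psi(O)$ form an $(O(T+n),n^{O(1)})$-rational set.

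The entries of $J_y$ are $(y_j-\cos(\theta_i-\beta_j))/\sqrt{q_{ij}}$. Their radicands are independent and $(s,y)$ ranges over an open set, so they obey no multilinear relation. Theorem 3.2 gives $T=\Omega(n^2/\log n)$. □

## 8. Summary

For weighted sums of an analytic kernel, exact evaluation in $O(N^{2-\delta})$ steps has a single explanation: the kernel is a quotient of kernels of finite rank. No supply of smooth special functions enlarges this class. For analytic functions of squared distance in two or more dimensions, the unweighted criterion is that the derivative be rational. The cost persists when only a decision is wanted, and on a radical machine the obvious algorithm for the planar medoid is optimal.

Three questions remain. We have not removed the factor $\log N$ when arbitrary primitives are applied to algebraic kernels, the mean distance among them. We have not classified unweighted sums of general kernels; the dilogarithm $\mathrm{Li}_2(xy)$ has a rational mixed derivative and escapes both our algorithm and our lower bound. Finally, our methods give nothing for the median interpoint distance, which can be selected by comparing polynomials and so offers no radicals to count.
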